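# Minimax Rates under Covariate Shift over ReLU Approximation Classes: The Value of Density Ratios and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan, Jiao, Kang, Lu and Yang bound the risk of deep least squares under covariate shift in three situations: nothing is known about the target, the density ratio is known, or unlabeled data are available. Their proofs use smoothness only through the rate at which ReLU networks approximate in $L^2$ of the source and target. We determine the minimax risk, up to logarithmic factors, over all bounded regression functions with this approximation rate, when the density ratio is bounded or has a bounded moment of order greater than one. Their four rates for unweighted and reweighted least squares are all optimal for the information used. For pre-training, we find the joint dependence on the labeled, unlabeled source and unlabeled target sample sizes, and attain it without smoothness or a lower bound on the ratio. We also determine the effect of an approximable log-ratio. The model is larger than a Hölder ball, and our lower bounds do not concern Hölder balls. With equal unlabeled sample sizes and bounded densities, however, rates of the same form hold for bounded functions of bounded variation in dimension at least two.

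**Keywords:** Covariate shift, minimax lower bounds, unlabeled data, ReLU networks, bounded variation.

## 1 Introduction

Under covariate shift, a regression function is learned from labeled data with covariate distribution $P$ and evaluated under another distribution $Q$. The classical remedy weights each observation by the density ratio $\varrho=dQ/dP$ (Shimodaira, 2000). Cortes et al. (2010) gave learning bounds for this method, and Ma et al. (2023) analyzed a truncated version for kernel regression. In practice $\varrho$ is unknown, and weights are learned from unlabeled data.

For deep ReLU networks, Duan et al. (n.d.) compare unweighted, reweighted and pre-training reweighted least squares. With smoothness $\beta$, dimension $d$ and $\varrho\le\Lambda$, their bound improves from $\Lambda n^{-2\beta/(d+2\beta)}$ to $(\Lambda/n)^{2\beta/(d+2\beta)}$ when the ratio is used. If only $\mathbb E_P\varrho^2\le V^2$, it improves from $Vn^{-\beta/(d+2\beta)}$ to $(V^2/n)^{2\beta/(d+4\beta)}$. They regard the last two rates as suboptimal (Remarks 13 and 22). They also leave open how the two-stage rate should depend on the upper and lower bounds of the ratio (Remark 28).

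We ask how far these results can be improved under the hypothesis their proofs use, namely the conclusion of the network approximation theorem of Jiao et al. (2023). Approximation classes of this kind are standard objects (Gribonval et al., 2022). Besides Hölder functions, they contain discontinuous, spatially inhomogeneous and compositional functions.

### 1.1 Contributions

All statements below are up to logarithmic factors, and the first three concern the approximation class in Assumption 3.

(i) We prove that the four rates above are minimax for their respective information. Without information on the target, no estimator improves on unweighted deep least squares. With the ratio known, none improves on truncated reweighting.

(ii) We find the minimax rate for every triple of sample sizes and every moment order $k\in(1,\infty]$ of the ratio. The lower bound uses a function built from two lookup tables. The upper bound uses balancing weights and needs no regularity of the ratio.

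(iii) If $\log\varrho$ is approximable with smoothness index $\alpha$, the pre-training terms are governed by $\max\{\alpha,\beta\}$. For bounded ratios and equal unlabeled sample sizes, the pre-training term is linear in $\Lambda$. A lower bound $\varrho\ge\lambda$ with $\lambda\le1/2$ has no effect.

(iv) We obtain the same separation for bounded functions of bounded variation on $[0,1]^d$, $d\ge2$, with a known uniform target.

### 1.2 Main Results

Table 1 lists special cases of Theorems 3 and 7. The upper bounds in its first two rows are those of Duan et al.

Table 1: Minimax rates under Assumptions 1–3, for $\Lambda,V\ge2$. Logarithms are omitted and each rate is capped at one.

| Extra information | $\varrho\le\Lambda$ | $\mathbb E_P\varrho^2\le V^2$ |
|---|---|---|
| None | $\Lambda n^{-\frac{2\beta}{d+2\beta}}$ | $Vn^{-\frac{\beta}{d+2\beta}}$ |
| Density ratio | $(\Lambda/n)^{\frac{2\beta}{d+2\beta}}$ | $(V^2/n)^{\frac{2\beta}{d+4\beta}}$ |
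| $m$ unlabeled points from each of $P,Q$ | $(\Lambda/n)^{\frac{2\beta}{d+2\beta}}+\Lambda(n+m)^{-\frac{2\beta}{d+2\beta}}$ | $(V^2/n)^{\frac{2\beta}{d+4\beta}}+V(n+m)^{-\frac{\beta}{d+2\beta}}$ |

### 1.3 Preliminaries and Notations

**Notations** We write $\mu h=\int h\,d\mu$ and $\|h\|_\mu^2=\mu h^2$. The Lebesgue measure of $A$ is $|A|$. Constants in $\lesssim$ may depend on the fixed parameters $d,\alpha,\beta,k,\sigma,c_0$. They never depend on the sample sizes or on the bound for the ratio. We put $\ell=\log(en)$, and $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$.

**Definition 1 (ReLU classes)** *Fix a constant $c_0$, sufficiently large in terms of $d,\alpha,\beta$. For integers $U,N\ge1$, let $\mathcal N_{U,N}$ be the set of ReLU networks of width at most $c_0U\log(2U)$ and depth at most $c_0N\log(2N)$. Let $\mathcal F_{U,N}$ consist of these networks clipped to $[-1,1]$.*

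**Definition 2 (Entropy dimension)** *A class $\mathcal H$ of functions into $[-b,b]$ has dimension at most $D_{\mathcal H}\ge1$ if, for every $\delta\in(0,1]$ and any $t$ points, some subset of log-cardinality at most $D_{\mathcal H}\log(et/\delta)$ is a $b\delta$-cover in the maximum norm on those points.*

This dimension is at most a constant times the pseudo-dimension (Anthony and Bartlett, 1999, Theorem 12.2). For ReLU networks of width $W$ and depth $L$, the latter is $O(W^2L^2\log(2WL))$ (Bartlett et al., 2019), and monotone transformations of the output do not increase it. Hence $\mathcal F_{U,N}$ has dimension $O((UN)^2\log^5(2UN))$. Forming differences, products or absolute values of bounded classes at most adds their dimensions, up to a constant factor.

### 1.4 Organization

Section 2 discusses earlier work. Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. Appendix A collects auxiliary lemmas. Appendices B, C and D treat the lower bounds, the upper bounds and bounded variation.

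## 2 Related Topics

### 2.1 Neural Networks under Covariate Shift

The two-stage scheme has been extended to quantile regression (Feng et al., 2024), repeated measurements (Wang et al., 2026) and dependent data (Kengne and Mossa Ockegna, 2026). For unbounded ratios, these pre-training guarantees assume regularity of the ratio and more than two moments. Xu et al. (2026) obtain matching bounds for hierarchical Hölder functions with known sub-Gaussian ratios. The cost of estimating the ratios enters only their upper bound. Yamamoto and Wainwright (2026) avoid estimating the ratio by fitting an auxiliary function that is penalized on target covariates. We know of no earlier lower bounds that separate the three rows of Table 1.

### 2.2 When Target Information Is Needed

For uniformly smooth functions, target information can be dispensable. Zamolodtchikov (2026) attains nearly minimax rates by nearest neighbors for $\beta\le1$ and regular designs. Amortila et al. (2024) show that sup-norm misspecification need not be multiplied by $\Lambda$. For bounded responses, their result applied to a net of a Hölder ball gives $(\Lambda/n)^{2\beta/(d+2\beta)}$ without the ratio. Our lower bounds show that approximation in $L^2$ does not permit this improvement.

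Ben-David and Urner (2012) showed that adaptation under bounded ratios can require a number of samples that grows with the size of the domain. Their idea of hiding which labeled points resemble the target is the closest precursor of our construction.

### 2.3 Sources of the Techniques

Balancing descends from kernel mean matching (Huang et al., 2006) and discrepancy minimization (Mansour et al., 2009). For approximable ratios we also use comparison sets in the manner of Yatracos (1985), and specialist aggregation (Freund et al., 1997; Tosh and Hsu, 2022). The lower bounds use tabulation hashing and its peeling argument (see Pătraşcu and Thorup, 2012), and moment matching as in Wu and Yang (2016).

## 3 Problem Formulation

Let $P$ and $Q\ll P$ be absolutely continuous distributions on $[0,1]^d$. We observe $n\ge1$ independent pairs
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P,$$
where the $\xi_i$ are i.i.d. and independent of the covariates. Independently, we observe $m_P\ge0$ unlabeled points from $P$ and $m_Q\ge0$ from $Q$. The risk of $\widehat f$ is $\mathbb E\|\widehat f-f_0\|_Q^2$.

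### 3.1 Unweighted and Reweighted Estimators

Given weights $w_i\in[0,\tau]$ and a class $\mathcal F$, weighted least squares returns
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\frac1n\sum_{i=1}^nw_i(Y_i-f(X_i))^2.\tag{1}$$
The unweighted estimator takes $w_i=1$, and the reweighted estimator takes $w_i=\varrho(X_i)\wedge\tau$. We treat minimizers as existing and measurable. Using $1/n$-approximate minimizers adds $O(1/n)$ to the oracle inequalities and does not change the rates.

### 3.2 Pre-training Balanced Estimators

Pool all $\nu=n+m_P$ source covariates. Let $\widehat P$ be their empirical measure, and let $\widehat Q$ be that of the target sample. For a class $\mathcal H$ of test functions into $[0,4]$ that contains zero, define the imbalance of weights $w$ on the pool by
$$\Delta(w)=\sup_{h\in\mathcal H}\max\big\{\widehat Qh-8\widehat P(wh),\ \widehat P(wh)-8\widehat Qh\big\}.\tag{2}$$
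We ask for agreement only up to a constant factor because this permits fast rates.

**Algorithm 1** Balanced regression.

**Input:** The three samples, classes $\mathcal F$ and $\mathcal H$, and a set $\mathcal W$ of weights with values in $[0,\tau]$.

1. Shuffle the pool uniformly at random.
2. Using only the shuffled covariates and the target sample, choose $\widehat w\in\operatorname{argmin}_{w\in\mathcal W}\Delta(w)$.
3. Solve (1), giving each labeled point its weight from $\widehat w$.

**Output:** The minimizer $\widehat f$.

The *basic version* uses a second class $\mathcal G\supseteq\mathcal F$. It takes $\mathcal W=[0,\tau]^\nu$ and $\mathcal H=\{(f-g)^2:f\in\mathcal F,\ g\in\mathcal G\}$.

## 4 Convergence Rates Analysis

This section answers the following question.

> *How much can any estimator gain from the density ratio, and how many unlabeled points from each distribution are needed to recover that gain?*

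**Assumption 1 (Noise)** *For all real $t$, $\mathbb Ee^{t\xi_1}\le e^{\sigma^2t^2/2}$.*

**Assumption 2 (Size of the shift)** *For some $k\in(1,\infty]$ and $M\ge2$, $\|\varrho\|_{L^k(P)}\le M$. We write $r=k/(k-1)$, with $r=1$ when $k=\infty$.*

**Assumption 3 (Approximable regression function)** *We have $|f_0|\le1$ and $\beta>0$. For $\mu\in\{P,Q\}$ and all $U,N\ge1$,*
$$\inf_{f\in\mathcal F_{U,N}}\|f-f_0\|_\mu^2\le c_0(UN)^{-4\beta/d}.$$

**Assumption 4 (Approximable log-ratio)** *If $\alpha>0$, then $\varrho>0$ holds $P$-almost surely and, for all $U,N\ge1$,*
$$\inf_{u\in\mathcal N_{U,N}}\|u-\log\varrho\|_{P+Q}^2\le c_0(UN)^{-4\alpha/d}.$$
*The value $\alpha=0$ means that no such condition is imposed.*

Unit Hölder balls satisfy these approximation bounds by Jiao et al. (2023, Theorem 3.3), which is Lemma 31 of Duan et al.

Fix any noise law satisfying Assumption 1. Let $\mathfrak M(n,m_P,m_Q)$ be the minimax risk over all $(P,Q,f_0)$ satisfying Assumptions 2–4. Let $\mathfrak M_\varrho(n)$ be the minimax risk when the estimator receives the labeled sample and $\varrho$. Estimators may be tuned using the parameters of the model. With $s=\alpha\vee\beta$, put
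$$R_\varrho(n)=\Big(\frac{M^r}{n}\Big)^{\frac{2\beta}{d+2r\beta}},\qquad R_P(t)=Mt^{-\frac{2s}{r(d+2s)}},\qquad R_Q(t)=M(Mt)^{-\frac{2s}{rd+2s}},$$
where $R_Q(0)=\infty$, and
$$R=1\wedge\max\big\{R_\varrho(n),\ R_P(n+m_P),\ R_P(n)\wedge R_Q(m_Q)\big\}.\tag{3}$$

### 4.1 Lower Bounds

**Theorem 3 (Minimax lower bounds)** *In the model of Assumptions 1–4, for all sample sizes,*
$$\mathfrak M_\varrho(n)\gtrsim1\wedge R_\varrho(n),\qquad \mathfrak M(n,m_P,m_Q)\gtrsim\begin{cases}R,&\alpha<\beta,\\ R/\ell^2,&\alpha\ge\beta.\end{cases}$$
*These bounds persist under the restriction $\varrho\ge1/2$. The bound from the first term of (3) holds even if $P$ and $Q$ are revealed. That from the second holds with $Q$ uniform, and that from the third with $P$ uniform.*

**Remark 4** *In the hard instances, $f_0$ equals $\pm1$ on a region where the source sees both signs equally often and the target sees mostly one. The pattern of signs is determined by the sum of two random tables of length $K$. Networks of dimension about $K$ can approximate it, yet it looks independent on a sample of size proportional to $K$. The construction works even without noise.*

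### 4.2 Upper Bounds

**Lemma 5 (Oracle inequality of the balanced estimator)** *Suppose that Assumption 1 holds, $|f_0|\le1$, $\tau\ge1$ and $m_Q\ge1$. Let $\mathcal F\subseteq\mathcal G$ be classes of functions into $[-1,1]$ with dimensions at most $D_{\mathcal F}\le D_{\mathcal G}$. The basic version of Algorithm 1 satisfies*
$$\begin{aligned}\mathbb E\|\widehat f-f_0\|_Q^2\lesssim{}&\inf_{f\in\mathcal F}\|f-f_0\|_Q^2+\tau\inf_{g\in\mathcal G}\|g-f_0\|_P^2+P(\varrho-\tau)_+\\&+\Big(\frac{\tau D_{\mathcal F}}n+\frac{\tau D_{\mathcal G}}{n+m_P}+\frac{D_{\mathcal G}}{m_Q}\Big)\log\big(e(n+m_P+m_Q)\big).\end{aligned}$$

**Remark 6** *Unlike Lemma 23 of Duan et al., this bound contains no estimation error for $\varrho$. Yamamoto and Wainwright (2026) also use two classes, but their bound divides the entropy of the auxiliary class by the labeled sample size. Here unlabeled data can pay for the larger class.*

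**Theorem 7 (Matching upper bounds)** *In the model of Assumptions 1–4,*
$$\mathfrak M_\varrho(n)=\widetilde O\big(1\wedge R_\varrho(n)\big),\qquad \mathfrak M(n,m_P,m_Q)=\widetilde O(R).$$
*The reweighted estimator attains the first bound. If $\alpha\le\beta$, either the unweighted estimator or the basic version of Algorithm 1 attains the second.*

### 4.3 Pre-training Sample Sizes

**Corollary 8** *In the model of Assumptions 1–4, for every $m\ge0$,*
$$\mathfrak M(n,m,m)=\widetilde\Theta\Big(1\wedge\big\{R_\varrho(n)+R_P(n+m)\big\}\Big).\tag{4}$$
*For $\varrho\le\Lambda$, the expression in braces is $(\Lambda/n)^{\frac{2\beta}{d+2\beta}}+\Lambda(n+m)^{-\frac{2s}{d+2s}}$.*

**Remark 9** *Let $\alpha\le\beta$ and $k=2$, with $M$ fixed. By Theorems 3 and 7, unlabeled data achieve the known-ratio rate if and only if, up to logarithms,*
$$m_P\gtrsim n^{\frac{2d+4\beta}{d+4\beta}}\qquad\text{and}\qquad m_Q\gtrsim n^{\frac{2d+2\beta}{d+4\beta}}.$$
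*The source requirement is always superlinear in $n$. A surplus in one unlabeled sample cannot compensate for a shortage in the other.*

**Remark 10** *Corollary 8 settles the question in Remark 28 of Duan et al. for the approximation class and $\lambda\le1/2$. It also shows that their Theorem 26 does not extend to this class, although its proof uses smoothness only through approximation bounds. For $\alpha=\beta$, $m=n$ and $\lambda=1/2$, that theorem gives $(\Lambda/n)^{2\beta/(d+2\beta)}$, which is below our lower bound when $\Lambda$ is a small power of $n$. One invalid step is in the proof of their Lemma 50, which treats $u\mapsto e^{-u}$ as 1-Lipschitz on a range where its slope has magnitude up to $\Lambda$. We make no claim about the truth of their theorem on Hölder balls.*

### 4.4 Functions of Bounded Variation

**Theorem 11** *Let $d\ge2$ and keep Assumptions 1 and 2. In place of Assumptions 3 and 4, suppose that $|f_0|\le1$, that $f_0$ has total variation at most $c_0$ on $(0,1)^d$, and that $P$ and $Q$ have densities at most 2. Then $\mathfrak M_\varrho(n)=\widetilde\Theta(1\wedge R_\varrho(n))$ and (4) holds, with $s=\beta=d/(2d-2)$. The lower bounds hold with $Q$ uniform.*

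For example, take $d=2$ and a fixed bound on the second moment of $\varrho$. Up to logarithms, the minimax rate is $n^{-1/4}$ without extra information and $n^{-1/3}$ with the ratio. With $m$ unlabeled points from each distribution, it is $n^{-1/3}+(n+m)^{-1/4}$.

## 5 Conclusion

Over ReLU approximation classes, the gap between the unweighted and reweighted rates is a gap in information. Formula (3) describes, up to logarithms, how unlabeled data close it. Any polynomial improvement must use more about $f_0$ than its $L^2$ approximation rate. We have not determined the logarithmic factors, and we have not addressed adaptation to the parameters or efficient computation.

## Appendix A. Supplementary Definitions and Lemmas

To an accuracy $\epsilon\in(0,1]$ we attach
$$v=(\epsilon/M)^r\le\epsilon/2,\qquad\tau=\epsilon/v\ge2.$$
Then $\tau v^{1/k}=M$. Rearranging the definitions of the rates gives
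$$\begin{aligned}\epsilon\le R_\varrho(n)&\iff nv\le\epsilon^{-d/(2\beta)},\\ \epsilon\le R_P(t)&\iff tv\le v^{-d/(2s)},\\ \epsilon\le R_Q(t)&\iff t\epsilon\le v^{-d/(2s)},\end{aligned}\tag{5}$$
and likewise with all inequalities reversed.

Write $\zeta=P(\varrho-\tau)_+$. Under Assumption 2 we have $\zeta\le\epsilon$. Indeed, $\zeta\le M^k\tau^{1-k}=\epsilon$ if $k<\infty$, and $\zeta=0$ if $k=\infty$.

For a weight function $w$, put $H(w)=P(\sqrt w-\sqrt\varrho)^2$. Each of $w,\varrho$ is at most twice the other plus $2(\sqrt w-\sqrt\varrho)^2$. Hence, for $0\le h\le4$,
$$Qh\le2P(wh)+8H(w),\qquad P(wh)\le2Qh+8H(w).\tag{6}$$
For any $\tau>0$ we also have
$$H(\varrho\wedge\tau)\le\zeta,\qquad Qh\le\tau Ph+4\zeta.\tag{7}$$

The next lemma is a standard offset symmetrization bound (compare Liang et al., 2015).

**Lemma 12** *Let $\mathcal H$ be a class of functions into $[0,b]$, and let $\mu_t$ be the empirical measure of $t$ independent draws from $\mu$. Then*
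$$\mathbb E\sup_{h\in\mathcal H}(\mu h-2\mu_th)_++\mathbb E\sup_{h\in\mathcal H}(\mu_th-2\mu h)_+\lesssim\frac{bD_{\mathcal H}\log(et)}t.$$

**Proof of Lemma 12** Add zero to $\mathcal H$, and let $\mu_t'$ be an independent copy of $\mu_t$. By Jensen's inequality and symmetrization, each expectation is at most
$$\mathbb E\sup_h\big\{\tfrac32(\mu_t'-\mu_t)h-\tfrac12(\mu_t'+\mu_t)h\big\}\le\mathbb E\sup_h\frac1t\sum_{i=1}^t(3\varepsilon_i-1)h(X_i),$$
where the $\varepsilon_i$ are Rademacher signs. Passing to a $(b/t)$-cover costs $4b/t$. For $\theta=2/(9b)$ and $y\in[0,b]$,
$$\mathbb Ee^{\theta(3\varepsilon_i-1)y}\le e^{9\theta^2y^2/2-\theta y}\le1.$$
The expected maximum over the cover is therefore at most its log-cardinality divided by $\theta t$. ∎

**Lemma 13** *Suppose that Assumption 1 holds and that $f_0$ and all $f\in\mathcal F$ take values in $[-1,1]$. Let $w\in[0,\tau]^\nu$ depend only on the shuffled pool and the target sample. For each fixed $f^*\in\mathcal F$, the estimator (1) satisfies*
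$$\mathbb E\widehat P[w(\widehat f-f_0)^2]\le4\,\mathbb E\widehat P[w(f^*-f_0)^2]+C\tau D_{\mathcal F}\log(e\nu)/n.$$

**Proof of Lemma 13** Condition on the shuffled pool and the target sample. The labeled positions form a uniformly random $n$-subset $I$. Write $\bar f=f-f_0$, with value $\bar f_i$ at position $i$, and put
$$Z(f)=\frac n4\widehat P(w\bar f^2)-\sum_{i\in I}w_i(\bar f_i^2-2\xi_i\bar f_i),\qquad\theta=\frac1{4\tau(1+\sigma^2)}.$$
By Hoeffding (1963, Theorem 4), the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Integrating out the noise and then applying this fact gives
$$\mathbb Ee^{-\theta\sum_Iw_i(\bar f_i^2-2\xi_i\bar f_i)}\le\mathbb Ee^{-\frac\theta2\sum_Iw_i\bar f_i^2}\le\big(\widehat Pe^{-\theta w\bar f^2/2}\big)^n\le e^{-\theta n\widehat P(w\bar f^2)/4}.$$
The last step uses $e^{-y}\le1-y/2$ on $[0,1]$. Thus $\mathbb Ee^{\theta Z(f)}\le1$.

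Passing to a $(1/\nu)$-cover on the pool changes $\sup_fZ(f)$ by $O(\tau)$ in expectation. Hence $\mathbb E\sup_fZ(f)\lesssim\tau D_{\mathcal F}\log(e\nu)$. Finally, the sum over $I$ in $Z(f)$ is minimized at $\widehat f$, and its mean at $f^*$ is $n\widehat P[w(f^*-f_0)^2]$. ∎

**Lemma 14 (Lu et al., 2021, Propositions 4.3 and 4.4)** *Let $U,N,q,K$ be positive integers with $K\le(UN)^2$.*

*(a) For every $\delta>0$, a ReLU network of width $O(U)$ and depth $O(N)$ equals $y\mapsto\lfloor Ky\rfloor$ on $[0,1)$ outside a set of measure $\delta$.*

*(b) For any $z_0,\dots,z_{K-1}\in[0,1]$, a ReLU network $\phi$ of width $O(qU\log(2U))$ and depth $O(N\log(2N))$ satisfies $|\phi(i)-z_i|\le(UN)^{-2q}$ for all $i$.*

The cited statements have $K=(UN)^2$. Smaller $K$ follows by rescaling the input in (a) and padding the table in (b).

## Appendix B. Proof of the Lower Bounds

Throughout Lemmas 15 and 16, $\epsilon\le1/2$.

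### B.1 Known Density Ratio

**Lemma 15** *If $nv\le\epsilon^{-d/(2\beta)}$, the minimax risk is at least $\epsilon/8$, even with $P$ and $Q$ known.*

**Proof of Lemma 15** Let $Q$ be uniform, and let $A=\{x:x_1<a\}$ for any $a\in[\epsilon/4,\epsilon/2]$. Let $P$ be uniform on $A$ and on $A^c$, with $P(A)=2|A|/\tau\le v$. Then $\varrho=\tau/2$ on $A$, and $\varrho\in[1/2,1]$ elsewhere. Thus
$$\|\varrho\|_{L^k(P)}\le1+\tfrac12\tau v^{1/k}=1+M/2\le M.\tag{8}$$
Assumption 4 holds because a ramp in $x_1$ approximates $\log\varrho$ arbitrarily well.

Cut $A$ along $x_1$ into $K=\lceil2\epsilon^{-d/(2\beta)}\rceil$ equal cells. Let $f_0$ be an independent fair sign on each cell and zero off $A$. If $(UN)^2<K$, the zero function has squared error at most $\epsilon\lesssim(UN)^{-4\beta/d}$. Otherwise, apply Lemma 14 with $q\ge\beta/d$ to locate the cell and read its sign. Clip the result to $[-\chi,\chi]$, where $\chi$ is a ramp approximating $1_A$. The squared error is $O((UN)^{-4q})$, so Assumption 3 holds.

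Each cell receives no labeled point with probability at least $1-nv/K\ge1/2$. Its sign is then independent of the data. The Bayes risk is therefore at least $|A|/2\ge\epsilon/8$. ∎

### B.2 Unknown Density Ratio

Put $K_0=v^{-d/(2\beta)}$ if $\alpha<\beta$, and $K_0=(v\log^2(e/v))^{-d/(2\alpha)}$ otherwise. Let $K=\lceil2+6K_0\rceil$. In both cases $K\lesssim K_0$, and
$$v\lesssim K^{-2\beta/d},\qquad v\log^2(e/v)\lesssim K^{-2\alpha/d}.\tag{9}$$

**Lemma 16** *The minimax risk is at least $\epsilon/3$ in each of the following cases:*

*(a) $(n+m_P)v\le K_0$, even with $Q$ uniform;*

*(b) $nv\le K_0$ and $m_Q\epsilon\le K_0$, even with $P$ uniform.*

**Proof of Lemma 16**

*Step 1. The instances.* In case (a), set $a=v+\epsilon/2$ and $\theta=v/a$. In case (b), set $a=2v$ and $\theta=1/2$. Let $A=\{x:x_1<a\}$. For $x\in A$, write
$$K^2x_1/a=Ki+j+t,\qquad i,j\in\{0,\dots,K-1\},\quad t\in[0,1).$$
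Draw a fair sign $\eta$ and tables $(T_i)$, $(T_j')$ of uniform variables on $[0,1)$, all independent. Define
$$S=\{x\in A:(t+T_i+T_j')\bmod1<\theta\},\qquad f_0=\eta\,(1_{A\setminus S}-1_S).$$
For all tables, $|S|=\theta a=v$. Let $P$ and $Q$ be uniform within each of $S$, $A\setminus S$ and $A^c$, with
$$P(S)=P(A\setminus S)=Q(S)=v,\qquad Q(A\setminus S)=\epsilon/2.$$
Then $Q$ is uniform in case (a), and $P$ is uniform in case (b). The ratio equals $1$ on $S$, $\tau/2$ on $A\setminus S$, and a constant in $[1/2,1]$ off $A$. Hence (8) holds.

*Step 2. Approximation.* Both $f_0$ and $\log\varrho$ are linear combinations of $1$, $1_A$ and $1_S$. The coefficients of $1_S$ have absolute values $2$ and $\log(\tau/2)\le\log(1/v)$. Since ramps approximate $1_A$ arbitrarily well, only $1_S$ needs attention.

Replacing $1_S$ by zero has squared $L^2(P+Q)$ error $2v$. By (9), this suffices for Assumptions 3 and 4 when $(UN)^2<K$.

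Suppose that $(UN)^2\ge K$, and let $q=\lceil4s/d\rceil$. Two uses of Lemma 14(a) recover $i,j,t$ outside an arbitrarily small set. Two uses of Lemma 14(b) then give $t+T_i+T_j'$ within $2(UN)^{-2q}$. Apply a piecewise linear approximation of $z\mapsto1\{z\bmod1<\theta\}$ on $[-2,5]$, with values in $[0,1]$ and boundedly many pieces. Finally, take the minimum with a ramp for $1_A$.

The resulting network has width $O(U\log(2U))$ and depth $O(N\log(2N))$. Apart from an arbitrarily small set, it differs from $1_S$ on at most a fraction $4(UN)^{-2q}$ of $A$. Both densities are at most $1/|A|$ on $A$. The infimum of the squared error is therefore at most
$$\min\{2v,\ 8(UN)^{-2q}\}\le4\sqrt v\,(UN)^{-4s/d}.$$
Since $\sqrt v\log^2(e/v)$ is bounded, Assumptions 3 and 4 hold for sufficiently large $c_0$.

*Step 3. Comparison with independent marks.* Draw a test point $X^*$ from $Q(\cdot\mid A)$. The Bayes risk is at least
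$$\tfrac\epsilon2\,\mathbb E\big(\widehat f(X^*)-f_0(X^*)\big)^2.\tag{10}$$
The unlabeled sample from the uniform distribution is independent of the instance, so we regard it as internal randomness of the estimator. Consider all remaining points, including $X^*$. Give each point $x\in A$ the mark $1_S(x)$ and the edge $(i,j)$ in a bipartite multigraph on $K+K$ vertices. Let $\mathcal E$ be the event that this graph is a forest, where a repeated edge counts as a cycle.

Fix locations in $\mathcal E$. Under the prior, the variables $(T_i+T_j')\bmod1$ on the edges are independent and uniform. To see this, remove an edge at a leaf, whose table entry occurs in no other edge, and use induction. The marks at these locations are thus independent Bernoulli$(\theta)$ variables under the prior.

Given the tables, a point with law $\mu\in\{P,Q,Q(\cdot\mid A)\}$ has density $\mu(S)/(\theta a)$ on $S$ and $\mu(A\setminus S)/((1-\theta)a)$ on $A\setminus S$. Its density on $A^c$ does not depend on the tables. After averaging over the tables, the joint density of locations and marks therefore factorizes on $\mathcal E$. A point in $A$ contributes $\mu(S)/a$ if its mark is one, and $\mu(A\setminus S)/a$ otherwise.

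This product is the density of a second experiment, in which all points are independent of one another and of $\eta$. There, a point that falls in $A$ is uniform on $A$, and its mark is independent of its location, with mean $\mu(S)/\mu(A)$. We set $f_0=\eta(1-2z)$ at a point with mark $z$. The joint laws of $\eta$, the data, $X^*$ and $f_0(X^*)$ in the two experiments agree on $\mathcal E$.

In the second experiment, the marks of labeled points are fair bits, so the labels carry no information about $\eta$. Consequently $f_0(X^*)$ is a fair sign independent of all locations and labels. The expectation in (10) is thus at least the probability of $\mathcal E$ in the second experiment.

*Step 4. Counting cycles.* Let $\Sigma$ be the expected number of the points under consideration that fall in $A$. In case (a), $\Sigma=1+2v(n+m_P)$. In case (b), $\Sigma\le1+2vn+\epsilon m_Q$. In both cases $\Sigma\le1+3K_0\le K/2$.

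A cycle of length $2l$ gives an ordered tuple of $2l$ distinct points in $A$ whose cyclically consecutive members alternately share $i$ and $j$. Given that the points lie in $A$, these equalities have probability $K^{-2l}$ in the second experiment. Hence
$$\Pr(\mathcal E^c)\le\sum_{l\ge1}(\Sigma/K)^{2l}\le\frac13,$$
and (10) is at least $\epsilon/3$. ∎

**Proof of Theorem 3** By (5), Lemma 15 applies with $\epsilon=(1\wedge R_\varrho(n))/2$. This proves the first claim. It also proves the second unless $R>R_\varrho(n)$, which we now assume.

Put $v_1=(R/M)^r$. By (5), $v_1\ge1/n$. Moreover, either $(n+m_P)v_1\le v_1^{-d/(2s)}$, or both $nv_1$ and $m_QR$ are at most $v_1^{-d/(2s)}$.

If $\alpha<\beta$, take $\epsilon=R/2$. Otherwise take $\epsilon=R/(C\ell^2)$. In the latter case $\log(e/v)\le\ell+r\log(C\ell^2)$, so $v\log^2(e/v)\le v_1$ for a large constant $C$. In both cases $K_0\ge v_1^{-d/(2s)}$, $v\le v_1$ and $\epsilon\le R$, so Lemma 16 applies.

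For the statements about individual terms, repeat this argument with $R$ replaced by the minimum of one and the term in question. When $\alpha<\beta$, no lower bound on $v_1$ is needed. When $\alpha\ge\beta$, the displayed bound uses only the term that attains the maximum in (3), which is the case just treated. ∎

## Appendix C. Error Analysis for the Estimators

### C.1 Oracle Inequality

Let $w^*$ be a fixed function into $[0,\tau]$ whose values on the pool belong to $\mathcal W$. Write
$$\widehat Qh-8\widehat P(w^*h)=(\widehat Qh-2Qh)+2\big(Qh-2P(w^*h)\big)+4\big(P(w^*h)-2\widehat P(w^*h)\big),$$
and decompose the other term of (2) symmetrically. Put $\Delta^*=\Delta(w^*)$. Lemma 12 and (6) give
$$\Delta(\widehat w)\le\Delta^*,\qquad\mathbb E\Delta^*\lesssim H(w^*)+D_{\mathcal H}\Big(\frac{\tau\log(e\nu)}\nu+\frac{\log(em_Q)}{m_Q}\Big).\tag{11}$$

**Proof of Lemma 5** Use (11) with $w^*=\varrho\wedge\tau$, so that $H(w^*)\le\zeta$ and $D_{\mathcal H}\lesssim D_{\mathcal G}$. Fix $f^*\in\mathcal F$ and $g^*\in\mathcal G$. Since $(f^*-g^*)^2\in\mathcal H$,
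$$\widehat P[\widehat w(f^*-f_0)^2]\le16\,\widehat Q(f^*-g^*)^2+2\Delta^*+2\tau\widehat P(g^*-f_0)^2.$$
By (7), the expectation of the right side is at most a constant times
$$B=\|f^*-f_0\|_Q^2+\tau\|g^*-f_0\|_P^2+\zeta+\mathbb E\Delta^*.$$
Lemma 13 and the triangle inequality now yield
$$\mathbb E\widehat P[\widehat w(\widehat f-f^*)^2]\lesssim B+\tau D_{\mathcal F}\log(e\nu)/n.$$
Since $(\widehat f-f^*)^2\in\mathcal H$, we have $\widehat Q(\widehat f-f^*)^2\le8\widehat P[\widehat w(\widehat f-f^*)^2]+\Delta^*$. By Lemma 12,
$$\mathbb E\|\widehat f-f^*\|_Q^2\lesssim B+\frac{\tau D_{\mathcal F}\log(e\nu)}n+\frac{D_{\mathcal F}\log(em_Q)}{m_Q}.$$
Apply the triangle inequality once more and take infima over $f^*$ and $g^*$. ∎

### C.2 Convergence Rates

**Proof of Theorem 7** We may assume that the claimed rate is below one. Call it $\epsilon$, and define $v,\tau$ as in Appendix A. Put $K_1=\epsilon^{-d/(2\beta)}$ and $\mathcal F=\mathcal F_{\lceil\sqrt{K_1}\rceil,1}$. By (5), $nv\ge K_1\ge1$. Hence $\tau D_{\mathcal F}/n=\widetilde O(\epsilon)$. By Assumption 3, some $f^*\in\mathcal F$ has $\|f^*-f_0\|_Q^2\lesssim\epsilon$.

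*Step 1. Known ratio.* Apply Lemma 13 with $\nu=n$ and $w=\varrho\wedge\tau$. Then apply Lemma 12 to $\{w(f-f_0)^2:f\in\mathcal F\}$. This gives $\mathbb EP[w(\widehat f-f_0)^2]=\widetilde O(\epsilon)$, and (6) and (7) give the claim.

For the rest of the proof, $\epsilon=R$. Put $K_2=v^{-d/(2s)}$ and $U=\lceil\sqrt{K_2}\rceil$. By (5),
$$\nu v\ge K_2,\qquad\text{and either}\quad nv\ge K_2\quad\text{or}\quad m_Q\epsilon\ge K_2.$$
Since $v\ge1/n$, we may discard surplus unlabeled points so that these inequalities persist and $\log(e(\nu+m_Q))\lesssim\ell$.

*Step 2. The case $\alpha\le\beta$.* The class $\mathcal G=\mathcal F_{U,1}$ contains $\mathcal F$, has dimension $\widetilde O(K_2)$, and approximates $f_0$ in $L^2(P)$ with squared error $O(v)$. If $nv\ge K_2$, Lemmas 13 and 12 show that unweighted least squares over $\mathcal G$ has $L^2(P)$ risk $\widetilde O(v)$. By (7), its target risk is $\widetilde O(\epsilon)$. If $m_Q\epsilon\ge K_2$, every term in Lemma 5 is $\widetilde O(\epsilon)$.

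In the remaining steps $\alpha>\beta$. Let $\mathcal W=\{e^u\wedge\tau:u\in\mathcal N_{U,1}\}$, which has dimension $\widetilde O(K_2)$. The map $u\mapsto\sqrt{e^u\wedge\tau}$ is $(\sqrt\tau/2)$-Lipschitz. By Assumption 4 and (7), some $w^*\in\mathcal W$ satisfies $H(w^*)\lesssim\tau v+\zeta\lesssim\epsilon$. By (6), $P[w^*(f^*-f_0)^2]\lesssim\epsilon$, and it suffices to find $\widehat f$ with values in $[-1,1]$ such that
$$\mathbb EP[w^*(\widehat f-f_0)^2]=\widetilde O(\epsilon).\tag{12}$$

*Step 3. The case $\alpha>\beta$ and $m_Q\epsilon\ge K_2$.* Run Algorithm 1 with this $\mathcal W$ and with
$$\mathcal H=\big\{1\{w>128w'\}:w,w'\in\mathcal W\big\}.$$
These are indicators of positivity sets of the networks $u\wedge\log\tau-u'\wedge\log\tau-\log128$. Thus $D_{\mathcal H}=\widetilde O(K_2)$, and (11) gives $\mathbb E\Delta^*=\widetilde O(\epsilon)$. For $G=\{\widehat w>128w^*\}$,
$$\widehat P(\widehat w1_G)\le8\widehat Q(G)+\Delta^*\le64\widehat P(w^*1_G)+9\Delta^*\le\tfrac12\widehat P(\widehat w1_G)+9\Delta^*.$$
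Therefore $\widehat P(\widehat wh)\le128\widehat P(w^*h)+72\Delta^*$ for every function $0\le h\le4$. By symmetry, the same holds with $\widehat w$ and $w^*$ exchanged. Applying these two comparisons to the two sides of Lemma 13 gives $\mathbb E\widehat P[w^*(\widehat f-f_0)^2]=\widetilde O(\epsilon)$. Lemma 12 then gives (12).

*Step 4. The case $\alpha>\beta$ and $nv\ge K_2$.* Here $n\ge2$, and no unlabeled data are used. Take two disjoint labeled subsamples of size $T=\lfloor n/2\rfloor$. On the covariates of the first, take a $(\tau/n)$-cover of $\mathcal W$ and a $(1/n)$-cover of $\mathcal F$. Their product $\mathcal C$ satisfies $\log|\mathcal C|=\widetilde O(K_1+K_2)$. Let $(w^\circ,f^\circ)\in\mathcal C$ cover $(w^*,f^*)$. By Lemma 12,
$$\mathbb EP|w^\circ-w^*|+\tau\,\mathbb E\|f^\circ-f^*\|_P^2=\widetilde O(\epsilon).\tag{13}$$

Condition on the first subsample, and denote the second by $(X_t,Y_t)_{t\le T}$. Put $\kappa=4+\sigma^2/2$, $\gamma=1/(2\kappa)$ and $\pi_1\equiv1$ on $\mathcal C$. Define recursively
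$$h_t=\frac{\sum_{\mathcal C}\pi_t(w,f)\,wf}{\sum_{\mathcal C}\pi_t(w,f)\,w},\qquad z_t(w,f)=\frac\gamma\tau\,w(X_t)\big(f(X_t)-h_t(X_t)\big),$$
$$\pi_{t+1}=\pi_t\exp\big\{z_t(Y_t-h_t(X_t))-\kappa z_t^2\big\}.$$
The estimator is $\widehat f=T^{-1}\sum_th_t$.

Let $y_t=z_t(f_0(X_t)-h_t(X_t))$, so that $|y_t|\le2|z_t|\le1/2$. Given $X_t$ and the past, the update factor has mean at most
$$e^{y_t-4z_t^2}\le e^{y_t-y_t^2}\le1+y_t.$$
The definition of $h_t$ gives $\sum_{\mathcal C}\pi_ty_t=0$. Hence $\mathbb E\sum_{\mathcal C}\pi_{T+1}\le|\mathcal C|$, and $\mathbb E\log\pi_{T+1}(w,f)\le\log|\mathcal C|$ for each pair.

On the other hand, $\mathbb E\log\pi_{T+1}=\sum_t\mathbb E(y_t-\kappa z_t^2)$. Using $w\le\tau$ and evaluating at $X_t$,
$$y_t-\kappa z_t^2\ge\frac{\gamma w}{\tau}\Big[(f-h_t)(f_0-h_t)-\tfrac12(f-h_t)^2\Big]=\frac{\gamma w}{2\tau}\big[(h_t-f_0)^2-(f-f_0)^2\big].$$
By convexity,
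$$\mathbb EP[w^\circ(\widehat f-f_0)^2]\le P[w^\circ(f^\circ-f_0)^2]+\frac{2\tau\log|\mathcal C|}{\gamma T}.$$
The last term is $\widetilde O(\epsilon)$. Averaging over the first subsample and using (13) proves (12). ∎

**Proof of Corollary 8** If $m\ge1$ and $R_P(m)\le1$, then (5) and $v\le\epsilon$ give $R_Q(m)\le R_P(m)$. In all cases, therefore,
$$1\wedge R_P(n)\wedge R_Q(m)\le R_P(n\vee m)\le2R_P(n+m).$$
The claim follows from Theorems 3 and 7. ∎

## Appendix D. Error Analysis for Bounded Variation

**Proof of Theorem 11** Here $d/(2\beta)=d-1$.

*Step 1. Upper bounds.* Steps 1 and 2 of the proof of Theorem 7 need only nested classes whose dimension is of order $K$ and whose squared approximation error is of order $K^{-1/(d-1)}$, up to logarithms. We obtain them by classical adaptive partitioning (see Cohen et al., 1999).

Let $|Df_0|(C)$ be the variation in the interior of a cube $C$, and let $f_C$ be the mean of $f_0$ on $C$. The Sobolev–Poincaré inequality states that
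$$\|f_0-f_C\|_{L^{d/(d-1)}(C)}\lesssim|Df_0|(C).$$
Since $|f_0|\le1$ and $d/(d-1)\le2$, it follows that $\int_C(f_0-f_C)^2\lesssim|Df_0|(C)^{d/(d-1)}$.

Starting from $[0,1]^d$, split a dyadic cube whenever $|Df_0|(C)>1/K$ and $|C|>K^{-d/(d-1)}$. At most $c_0K$ cubes are split at each of $O(\log(2K))$ levels. The final partition has $O(K\log(2K))$ cubes, each with squared error $O(K^{-d/(d-1)})$. As both densities are bounded, the total squared error under $P$ or $Q$ is $O(K^{-1/(d-1)}\log(2K))$.

There are $e^{O(K\log(2K))}$ dyadic partitions of at most this size. The functions into $[-1,1]$ that are piecewise constant on one of them therefore form a class of dimension $O(K\log(2K))$. These classes are nested, and the upper bounds follow as in Theorem 7 and Corollary 8.

For the lower bounds, let $Q$ be uniform and $\epsilon\le1/2$. Given an integer $b\ge8/\epsilon$, use the grid of cubes of side $1/b$, and put $A=\{x:x_1<\lfloor\epsilon b/2\rfloor/b\}$. Then $\epsilon/4\le|A|\le\epsilon/2$.

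*Step 2. Known ratio.* Take $b=\lceil8/\epsilon\rceil$ and repeat the construction of Lemma 15, with the grid cubes in $A$ as cells. There are at least $2\epsilon^{-(d-1)}$ cells. The total variation is at most $2db|A|\le9d$, and the density of $P$ is at most 2. The risk is therefore at least $\epsilon/8$ whenever $nv\le\epsilon^{-(d-1)}$. By (5), this gives a lower bound of order $1\wedge R_\varrho(n)$.

*Step 3. Instances for an unknown ratio.* Put $L=\lceil d\log_2(9/v)\rceil+2$ and $v'=2^{11}L^2v$. We claim that
$$n+m\le(v')^{-d}\quad\Longrightarrow\quad\mathfrak M(n,m,m)\gtrsim\epsilon.\tag{14}$$
If $v'>\epsilon$, the hypothesis gives $nv\le\epsilon^{-(d-1)}$, and Step 2 applies. Otherwise set
$$b=\lceil8/v'\rceil,\qquad\delta=2(L^2+1)/\tau\le2^{-9}v'/\epsilon.$$
Draw a fair sign $\eta$. For each grid cube $C\subset A$, independently draw $J_C\in\{-L,\dots,L\}$ with
$$\Pr(J_C=j)\ \propto\ \binom{2L}{L+j}\frac1{j^2+\delta}.$$
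Let $p_j=(j^2+\delta)/(L^2+1)\in[2/\tau,1]$. Pair $C$ with its translate by $|A|$ in the first coordinate. Give $P$ density $p_{J_C}$ on $C$, density $2-p_{J_C}$ on its partner, and density one elsewhere. Set $f_0=\eta(-1)^{J_C}$ on $C$, and $f_0=0$ off $A$.

We have $\varrho\le\tau/2$ on $A$ and $\varrho\le1$ off $A$. For $k<\infty$, $\int_A\varrho^k\,dP\le|A|(\tau/2)^{k-1}\le(M/2)^k$, and for $k=\infty$, $\tau=M$. So Assumption 2 holds.

Let $S$ be the union of the cubes with odd $J_C$. Since $\Pr(J_C\ne0)\le\delta\sum_{j\ne0}j^{-2}\le4\delta$, Markov's inequality gives $|S|\le32\delta|A|$ with probability at least $7/8$. On this event, $f_0$ has total variation at most $1+4db|S|\le1+2d$, so the instance belongs to the model. On the same event,
$$\|f_0-\eta1_A\|_Q=2\sqrt{|S|}\le\tfrac12\sqrt{|A|}.\tag{15}$$

*Step 4. Indistinguishability.* Each pair of cubes has $P$-mass $2b^{-d}$, and $2b^{-d}(n+m)\le1/2$. The probability that some pair contains more than $L$ source points is thus at most $b^d2^{-L-1}\le1/8$.

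Suppose that no pair does. Given $\eta$, the density of the source locations and noiseless labels, averaged over the $J_C$, factorizes over pairs. The factor for a pair can involve $\eta$ only if $C$ contains a labeled point. In that case, let $C$ contain $n_1\ge1$ points and its partner $n_2$ points, and let $y\in\{\pm1\}$ be the noiseless label on $C$. The factor is
$$\tfrac12\,\mathbb E\big[\Phi(p_{J_C})\big(1+y\eta(-1)^{J_C}\big)\big],\qquad\Phi(p)=p^{n_1}(2-p)^{n_2}.$$
The coefficient of $\eta$ is proportional to
$$\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}\frac{\Phi(p_j)}{p_j}.$$
This is a finite difference of order $2L$ of a polynomial in $j$ of degree at most $2L-2$, so it vanishes. The laws of the data given $\eta=1$ and $\eta=-1$ are therefore within $1/8$ in total variation.

By the two-point testing bound, every estimator satisfies $\|\widehat f-\eta1_A\|_Q\ge\sqrt{|A|}$ with probability at least $7/16$. Together with (15), this shows that with probability at least $5/16$ the instance belongs to the model and $\|\widehat f-f_0\|_Q^2\ge|A|/4$. This proves (14).

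Finally, let $\epsilon_1=1\wedge R_P(n+m)$ and $v_1=(\epsilon_1/M)^r$. If $\epsilon_1\le R_\varrho(n)$, Step 2 suffices. Otherwise (5) gives $v_1\ge1/n$ and $n+m\le v_1^{-d}$. For $\epsilon=\epsilon_1/(C\ell^2)$ with $C$ large, we have $v'\le v_1$, and (14) completes the proof. ∎

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *American Journal of Mathematics*, 121, 1999.

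C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.

C. Duan, Y. Jiao, L. Kang, X. Lu, and J. Z. Yang. On convergence rates of deep nonparametric regression under covariate shift. Manuscript, n.d.

X. Feng, X. He, Y. Jiao, L. Kang, and C. Wang. Deep nonparametric quantile regression under covariate shift. *Journal of Machine Learning Research*, 25, 2024.

Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

R. Gribonval, G. Kutyniok, M. Nielsen, and F. Voigtlaender. Approximation spaces of deep neural networks. *Constructive Approximation*, 55, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

J. Huang, A. Gretton, K. Borgwardt, B. Schölkopf, and A. Smola. Correcting sample selection bias by unlabeled data. *NeurIPS*, 2006.

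Y. Jiao, G. Shen, Y. Lin, and J. Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *The Annals of Statistics*, 51, 2023.

W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *The Annals of Statistics*, 51, 2023.

Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. *COLT*, 2009.

M. Pătraşcu and M. Thorup. The power of simple tabulation hashing. *Journal of the ACM*, 59, 2012.

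H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90, 2000.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

Y. Wang, X. Xing, and W. Xu. Deep regression for repeated measurements under covariate shift. arXiv:2605.24854, 2026.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

C. Xu, H. Xu, S. Kumar, and D. Wang. Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331, 2026.

K. Yamamoto and M. J. Wainwright. TILT: Target-induced loss tilting under covariate shift. arXiv:2605.14280, 2026.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, 13, 1985.

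P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
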